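\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{thmA}{Theorem A}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title{A Sharp Critical Horizon for Euler-weighted Approximations\\ of Partially Observed Control with a Linear Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Tan and Tang approximate partially observed control problems by discrete-time problems in which the likelihood is replaced by its Euler scheme. They prove convergence for bounded sensors and test the method with a linear sensor. We determine how far their theorem extends in this direction. For compact action sets, bounded Lipschitz signal coefficients and sub-Gaussian signal increments, we prove convergence for unbounded Lipschitz sensors below an explicit critical horizon. This horizon is exact for their linear quadratic test problem with actions in $[-1,1]$, symmetric i.i.d.\ observation increments, and an Euler-type or trinomial signal. At the critical horizon the discrete values tend to $+\infty$, although all rewards are nonpositive. Beyond it they grow like $\exp((\Lambda+o(1))/h)$ with an explicit $\Lambda>0$. For the scheme they implement, the critical horizon is about $2.33$. Among symmetric observation increments with normalized third absolute moment at most $M$, the best critical horizon is asymptotic to $\frac{\pi}{2}\sqrt{\log M}$.
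\end{abstract}

\section{Introduction}

In a control problem with partial observation, decisions are based on a noisy measurement of the state. The theory is classical, see Fleming and Pardoux \cite{FP}, El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ}, and Bensoussan \cite{Ben}. In its basic example, the linear quadratic Gaussian problem, the sensor is a linear function of the state.

We use the reference probability formulation. Let $(B,Y)$ be an $\R^m\times\R^k$-valued standard Brownian motion under $\Q$, and let $A$ be a compact metric space. A control $u\in\mathcal U$ is an $A$-valued process, progressively measurable for the filtration of the observation $Y$. The signal and the likelihood solve
\[
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dB_t,\qquad dL_t=L_t\,p(t,X_t)\cdot dY_t,\qquad (X_0,L_0)=(x_0,1),
\]
where $X$ is $\R^d$-valued and $p$ is the sensor. The value is
\begin{equation}\label{V}
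V=\sup_{u\in\mathcal U}J(u),\qquad J(u)=\E\Big[L_T\Big(\int_0^TK(t,X_t,u_t)\,dt+G(X_T)\Big)\Big].
\end{equation}

Li, Tan and Tang \cite{LTT} adapted the method of Kushner and Dupuis \cite{KD} to \eqref{V}. They replace $Y$ by a random walk, $X$ by a locally consistent chain, and $L$ by its Euler scheme with step $h$. The Euler scheme has mean one whatever the law of the centered increments of the walk. One can therefore use coin tosses, and this gives an implementable algorithm. They prove that the discrete values $V_h$ converge to $V$ when $p$ is bounded. Bounded sensors are also assumed by Pradhan and Y\"uksel \cite{PY}, Demirci, Pradhan and Y\"uksel \cite{DPY}, and Lauri\`ere, Tan and Yang \cite{LTY}, who use Gaussian observations and exponential weights. It is noted in \cite[Remark 2.5]{LTY} that Euler weights can be negative.

The numerical experiment of \cite[Section 3.2]{LTT} has $p(x)=x$ and shows convergence. This suggests that boundedness of the sensor is only a technical assumption. We show that it is not, and we find the condition that replaces it.

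\begin{enumerate}
\item Let $\gamma$ be the asymptotic slope of a Lipschitz sensor. Under the assumptions of Section \ref{s2} (in particular, bounded $b,\sigma$ and sub-Gaussian signal increments), $V_h\to V$ if $\gamma T<T_c$. The constant $T_c$ is given by a one-dimensional formula (Theorem \ref{t1}).
\item Consider the test problem of \cite{LTT} with actions restricted to $[-1,1]$. For a family of schemes that contains the examples of \cite{LTT}, $V_h\to V$ \emph{if and only if} $T<T_c$. Otherwise $V_h\to+\infty$, and we identify the exponential rate (Theorem \ref{t2}).
\item On the same problem, every consistent scheme with sub-Gaussian signal increments fails beyond a horizon that depends only on its moment bounds. Within the family in item 2, the best horizon is asymptotic to $\frac\pi2\sqrt{\log M}$, where $M$ is the third moment constant of the observation increments (Theorem \ref{t3}).
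\end{enumerate}

The cause is a large deviation. A signal of size $h^{-1/2}$ has probability $e^{-c/h}$, but along such a path the Euler weights change sign and their absolute mean grows like $e^{c'/h}$. These contributions cancel exactly under a deterministic control. An optimizing controller can select the observation histories of negative mass, on which a cost counts as a gain.

That rare events can make Euler schemes diverge is known from Hutzenthaler, Jentzen and Kloeden \cite{HJK}. The closest work in method is that of Pirjol and Zhu \cite{PZ1,PZ2}. They use large deviations to find growth rates and phase transitions for integer moments of multiplicative recursions, with model parameters rescaled with the number of steps. Our reduction of a path problem to one variable rests on the same conservation of energy as \cite[Proposition 11]{PZ2}. The block decomposition and the exponential tilting that we use are standard, see \cite{DZ}. The additional difficulty here is that the controller does not see the signal, so a lower bound on moments of the weight is not enough. We need a lower bound on its \emph{conditional expectation given the observations}, in which signal paths of both signs can cancel. We obtain it by pairing consecutive observations (Lemma \ref{pair}).

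Section \ref{s2} describes the schemes and states the main theorems. Section \ref{s3} discusses the test problem, evaluates $T_c$, and gives a truncation that restores convergence. Section \ref{s4} studies $T_c$ through a variational problem. Section \ref{s5} completes the proofs.

Constants $C,c>0$ do not depend on $h$ or on the control, and their values may vary. We write $x^\pm=\max(\pm x,0)$ and set $\operatorname{sign}0=1$. Numbered references to \cite{LTT} follow its arXiv version.

\section{Discrete-time approximation with an unbounded sensor}\label{s2}

We keep the conditions of \cite{LTT} on the data, except for the boundedness of $p$.

\begin{itemize}
\item[$(\mathbf{A1})$] The coefficients $b,\sigma$ are bounded, and for a constant $C_1$ and a modulus of continuity $\rho$,
\[
|(b,\sigma)(t,x,a)-(b,\sigma)(t',x',a')|+|p(t,x)-p(t',x')|\le\rho(|t-t'|)+C_1|x-x'|+d_A(a,a').
\]
\item[$(\mathbf{A2})$] The rewards $K,G$ are continuous and $|K(t,x,a)|+|G(x)|\le C_2e^{C_2|x|}$.
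\end{itemize}
The asymptotic slope of the sensor is $\gamma:=\limsup_{|x|\to\infty}\sup_t|p(t,x)|/|x|<\infty$.

\subsection{The schemes}

Let $h=T/n$ and $t_i=ih$. Take independent random variables $\xi_i,U_i$, $1\le i\le n$. Here $U_i$ is uniform on $[0,1]$, and $\xi_i$ is $\R^k$-valued with a law that may depend on $i$ and $h$. We still write $\Q$ and $\E$ for probability and expectation. The observation increments are $\sqrt h\,\xi_i$. Put $\G_i=\sigma(\xi_l:l\le i)$ and $\F_i=\sigma(\xi_l,U_l:l\le i)$. A control $u\in\mathcal U_h$ is an $A$-valued sequence adapted to $(\G_i)$. Given a measurable kernel $H_h$, let $(X_0,L_0)=(x_0,1)$ and
\begin{equation}\label{scheme}
X_{i+1}=X_i+H_h(t_i,X_i,u_i,U_{i+1}),\qquad L_{i+1}=L_i\big(1+\sqrt h\,p(t_i,X_i)\cdot\xi_{i+1}\big).
\end{equation}
The discrete value of \cite{LTT} is
\[
V_h=\sup_{u\in\mathcal U_h}J_h(u),\qquad J_h(u)=\E\Big[L_n\Big(\sum_{i=0}^{n-1}K(t_i,X_i,u_i)h+G(X_n)\Big)\Big].
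\]
We write $H_h(t,x,a,U)=b(t,x,a)h+\sqrt h\,\zeta^h(t,x,a,U)$ and $\zeta_{i+1}=\zeta^h(t_i,X_i,u_i,U_{i+1})$.

\begin{assumption}\label{ass}
There are constants $M,s>0$ such that the following holds for all small $h$, all $i$ and all $(t,x,a)$, with $\zeta^h=\zeta^h(t,x,a,U_1)$.

(i) $\E\xi_i=0$, $\operatorname{Var}\xi_i=I_k$ and $\E|\xi_i|^3\le M$.

(ii) $\E\zeta^h=0$, $\operatorname{Var}\zeta^h=\sigma\sigma^{\mathrm T}(t,x,a)$ and $\E e^{\theta\cdot\zeta^h}\le e^{s^2|\theta|^2/2}$ for all $\theta\in\R^d$.
\end{assumption}

\begin{thmA}[{\cite[Theorem 2.1]{LTT}}]
Assume $(\mathbf{A1})$, $(\mathbf{A2})$ and Assumption \ref{ass}. If $p$ is bounded, then $V_h\to V$.
\end{thmA}

\begin{remark}
We have changed one hypothesis in quoting this result. Condition (2.7d) of \cite{LTT} is printed as $\E e^{c|H_h|}\le1+C(c)h$. Read literally it excludes $\sigma\ne0$, since then $\E|H_h|\ge(\E|H_h|^2)^2/\E|H_h|^3\ge c\sqrt h$. It is used there only to bound the exponential moments of $\max_i|X_i|$, in \cite[Lemma 5.1(ii)]{LTT}. Assumption \ref{ass}(ii) gives that bound (take $p=0$ in Lemma \ref{tilde} below), as well as their condition $\E|H_h|^3\le Ch^{3/2}$. Our divergence results do not use Theorem A.
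\end{remark}

\begin{example}[The test problem]\label{LQ}
Let $d=k=m=1$, $x_0=0$ and
\[
A=[-1,1],\qquad b=a,\qquad\sigma=1,\qquad p=x,\qquad K=-a^2,\qquad G=-x^2.
\]
This is the problem of \cite[Section 3.2]{LTT}, written as a maximization and with a compact action set (for $A=\R$ see Remark \ref{AR}). It satisfies $(\mathbf{A1})$ and $(\mathbf{A2})$, with $\gamma=1$ and $-T\le V\le0$.
\end{example}

\begin{example}[Homogeneous schemes]\label{hom}
We call a scheme for the test problem \emph{homogeneous} if two conditions hold. First, every $\xi_i$ has the law of a fixed symmetric variable $\xi$ with $\E\xi^2=1$ and $\E|\xi|^3<\infty$. Second, the kernel has one of the following types.
\begin{itemize}
\item[(E)] $H_h$ has the law of $ah+\sqrt h\,\zeta$, where $\zeta$ is a fixed symmetric sub-Gaussian variable with $\E\zeta^2=1$.
\item[(L)] $h=c_0\Delta x^2$ for a fixed $c_0\in(0,1)$, and $H_h=\pm\Delta x$ with probabilities $\frac12\big(c_0(1+a^2h)\pm a\sqrt{c_0h}\big)$. Otherwise $H_h=0$. In this case $\zeta$ denotes a variable equal to $\pm c_0^{-1/2}$ with probability $c_0/2$ each, and to $0$ otherwise.
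\end{itemize}
Type (E) contains \cite[Example 2.1]{LTT}. Type (L) is the trinomial kernel of \cite[Example 2.2]{LTT}. The experiment in \cite{LTT} uses (L) with $c_0=1/10$ and $\xi=\pm1$.
\end{example}

\subsection{The critical horizon}

\begin{definition}
A \emph{profile} is a pair $(\ell,\kappa)$ of continuous functions on $[0,\infty)$ such that $\ell$ is nondecreasing, $\ell\not\equiv0$, $0\le\ell(z)\le z^2/2$, and $\kappa$ is convex and strictly increasing with $\kappa(0)=0$. It \emph{dominates} a scheme if, for each $r>1$ and all sufficiently small $h$,
\[
\E|1+v\cdot\xi_i|\le e^{\ell(|v|)},\qquad \E e^{\theta\cdot\zeta^h(t,x,a,U_1)}\le e^{\kappa(r|\theta|)}\qquad\text{for all }i,v,\theta,t,x,a.
\]
We associate with a profile the quantities
\begin{equation}\label{Tc}
S(y)=\int_0^y\kappa^{-1}\big(\ell(y)-\ell(z)\big)\,dz,\qquad
\Lambda(T)=\sup_{y\ge0}\{T\ell(y)-S(y)\},\qquad
T_c=\inf_{y:\,\ell(y)>0}\frac{S(y)}{\ell(y)}.
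\end{equation}
\end{definition}

The function $\Lambda$ is nonnegative and nondecreasing, and $\Lambda(T)=0$ exactly when $T\le T_c$. The \emph{natural profile} of a homogeneous scheme is
\[
\ell=\log g,\quad\text{where } g(z)=\E|1+z\xi|,\qquad\kappa(\theta)=\log\E e^{\theta\zeta}.
\]
By Lemma \ref{nat}, a homogeneous scheme satisfies Assumption \ref{ass} and is dominated by its natural profile.

\subsection{Main theorems}

\begin{theorem}\label{t1}
Assume $(\mathbf{A1})$, $(\mathbf{A2})$ and Assumption \ref{ass}. If the scheme is dominated by a profile with $\gamma T<T_c$, then $V_h\to V$. In particular, $V_h\to V$ if $\gamma sT<\pi/2$, and hence for every $T$ if $\gamma=0$.
\end{theorem}

The next result shows that the condition $\gamma T<T_c$ is optimal for every natural profile, even at the endpoint.

\begin{theorem}\label{t2}
Consider the test problem of Example \ref{LQ} and a homogeneous scheme, with its natural profile. Then $0<T_c<\infty$ and the following holds.
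\begin{itemize}
\item[\rm(i)] If $T<T_c$, then $V_h\to V$.
\item[\rm(ii)] If $T=T_c$, then $V_h\ge e^{c/\sqrt h}$ for some $c>0$ and all small $h$.
\item[\rm(iii)] If $T>T_c$, then $V_h\to+\infty$ and $\lim_{h\to0}h\log V_h=\Lambda(T)\in(0,\infty)$.
\end{itemize}
\end{theorem}

The framework of \cite{LTT} leaves the laws of the increments free. The last theorem measures what can be gained by choosing them well.

\begin{theorem}\label{t3}
Consider the test problem of Example \ref{LQ}.
\begin{itemize}
\item[\rm(i)] For all $M,s$ there is $T_0(M,s)<\infty$ such that $V_h\to+\infty$ for every $T\ge T_0(M,s)$ and every scheme that satisfies Assumption \ref{ass} with these constants.
\item[\rm(ii)] Fix a kernel of type {\rm(E)} or {\rm(L)}. Let $T^*(M)$ be the supremum of $T_c$ over the homogeneous schemes with this kernel and $\E|\xi|^3\le M$. Then
\[
\lim_{M\to\infty}\frac{T^*(M)}{\sqrt{\log M}}=\frac\pi2.
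\]
\end{itemize}
\end{theorem}

Thus, for a fixed kernel, a homogeneous scheme that converges at a large horizon $T$ must have $\E|\xi|^3\ge\exp\big((4/\pi^2-o(1))T^2\big)$.

\section{The implementable scheme and the test problem}\label{s3}

\subsection{How negative mass enters the value}

Let $\lambda_i=\E[L_i\mid\G_i]$ be the signed density of the observations. It is a martingale with mean one. A single decision is enough to exploit its negative part.

\begin{lemma}\label{exploit}
Consider the test problem under Assumption \ref{ass}. Let $\lambda$ correspond to the constant control $a\in\{0,1\}$. Then
\[
V_h\ge\tfrac h2\big(\E|\lambda_{n-1}|-1\big)-2T-T^2.
\]
\end{lemma}

\begin{proof}
Define $u^{(1)},u^{(-1)}\in\mathcal U_h$ by $u_i^{(e)}=a$ for $i\le n-2$ and $u^{(e)}_{n-1}=e\,\one_{\{\lambda_{n-1}<0\}}$. For either control $u$, conditioning on $\F_{n-1}$ gives
\[
J_h(u)=-\E\big[L_{n-1}\big(a^2t_{n-1}+hu_{n-1}^2+(X_{n-1}+hu_{n-1})^2+h\big)\big].
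\]
The variables $X_0,\dots,X_{n-1}$ are independent of $(\xi_i)$, so $\E[L_{n-1}\mid X_0,\dots,X_{n-1}]=1$. The term linear in $u_{n-1}$ cancels in the average over $e$. Hence
\[
\tfrac12\big(J_h(u^{(1)})+J_h(u^{(-1)})\big)=(h+h^2)\,\E\lambda_{n-1}^--a^2t_{n-1}-\E X_{n-1}^2-h.
\]
Finally, $\E X_{n-1}^2=a^2t_{n-1}^2+t_{n-1}$ and $2\E\lambda_{n-1}^-=\E|\lambda_{n-1}|-1$.
\end{proof}

\begin{remark}[Unbounded actions]\label{AR}
Take $A=\R$, as in \cite{LTT}, and a homogeneous scheme of type (E). Then $V_h=+\infty$ for all $T>0$ and $n\ge3$, even over bounded controls. To see this, repeat the proof with $u_0=a$, $u_1=\dots=u_{n-2}=0$ and $u_{n-1}=\pm R\one_{\{\lambda_{n-1}<0\}}$. The average reward is $R^2(h+h^2)\E\lambda_{n-1}^-$ plus a term independent of $R$. Since $\lambda_2=1+ah^{3/2}\xi_2$, we have $\E\lambda^-_{n-1}\ge\E\lambda_2^->0$ for large $a$. Now let $R\to\infty$.
\end{remark}

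\subsection{Values of the critical horizon}

Let $\xi=\pm1$, so that $\ell(z)=\log\max(1,z)$. Put $y=e^{\kappa(\theta)}$. For $0\le r<\theta$, the integrand of $S(y)$ exceeds $r$ exactly when $z<ye^{-\kappa(r)}$. Therefore
\[
T_c=\inf_{\theta>0}\frac{e^{\kappa(\theta)}}{\kappa(\theta)}\int_0^\theta e^{-\kappa(r)}\,dr.
\]
Numerical minimization gives the following rounded values, which are not used in any proof.
\begin{center}
\begin{tabular}{lll}
\hline
Signal increments & $e^{\kappa(\theta)}$ & $T_c$\\
\hline
Gaussian & $e^{\theta^2/2}$ & $2.75$\\
Coin tosses & $\cosh\theta$ & $3.01$\\
Trinomial, $c_0=1/10$ & $0.9+0.1\cosh(\sqrt{10}\,\theta)$ & $2.33$\\
\hline
\end{tabular}
\end{center}
Replacing $\kappa(\theta)$ by $\kappa(\bar\sigma\theta)$ divides $T_c$ by $\bar\sigma$. So the first line also applies to a general problem under $(\mathbf{A1})$ and $(\mathbf{A2})$, with scalar coin-toss observations and the Euler--Maruyama signal in any dimension. It is then the threshold for $\gamma\bar\sigma T$, where $\bar\sigma$ bounds the operator norm of $\sigma$.

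For the scheme in the last line, $|\sqrt hX_i|\le t_i/\sqrt{c_0}$, and this bound is attained. Negative weights thus occur for small $h$ as soon as $T>\sqrt{c_0}\approx0.32$, yet the values converge up to $T_c\approx2.33$. The experiment in \cite{LTT} has $T=0.1$ and a bounded spatial grid, so it is consistent with Theorem \ref{t2}.

\subsection{A truncation that restores convergence}

\begin{proposition}\label{clip}
Assume $(\mathbf{A1})$, $(\mathbf{A2})$ and Assumption \ref{ass}. Let $R_h\to\infty$ be such that $\E|1+\sqrt h\,v\cdot\xi_i|\le1+Ch$ for all $i$ and $|v|\le R_h$. In \eqref{scheme}, replace $p$ by its projection onto the ball $\{|v|\le R_h\}$. Then the discrete values converge to $V$, with no restriction on $T$.
\end{proposition}

The choice $R_h=h^{-1/6}$ is always allowed, because $\E|1+w\cdot\xi_i|=1+2\E(1+w\cdot\xi_i)^-\le1+2M|w|^3$. For $\xi=\pm1$ one may take $R_h=h^{-1/2}$. The proof is in Section \ref{final}.

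\section{The critical horizon: different formulations}\label{s4}

\subsection{A variational formulation}

For a profile, let $I(v)=\sup_{\theta\ge0}\{\theta v-\kappa(\theta)\}$ for $v\ge0$. This function is convex, nondecreasing and lower semicontinuous, with $I(0)=0$. By a \emph{path} we mean a nondecreasing Lipschitz function $\psi$ with $\psi(0)=0$. Its action is
\[
\mathcal A_T(\psi)=\int_0^T\big[\ell(\psi(t))-I(\dot\psi(t))\big]\,dt.
\]

\begin{lemma}\label{var}
{\rm(i)} For every profile and every path, $\mathcal A_T(\psi)\le\Lambda(T)$.

{\rm(ii)} Consider a natural profile, let $\ell(y)>0$ and put $\bar\theta=\kappa^{-1}(\ell(y))$. There is a $C^1$ path with $\dot\psi(0)>0$, $\dot\psi\le\kappa'(\bar\theta)$ and $\mathcal A_T(\psi)\ge T\ell(y)-S(y)$.
\end{lemma}

\begin{proof}
Given $y$, put $\vartheta(z)=\kappa^{-1}\big((\ell(y)-\ell(z))^+\big)$. If $\psi\le y$, the definition of $I$ gives
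\begin{equation}\label{fen}
\ell(\psi)-I(\dot\psi)\le\ell(\psi)+\kappa(\vartheta(\psi))-\vartheta(\psi)\dot\psi=\ell(y)-\vartheta(\psi)\dot\psi.
\end{equation}
Integrating with $y=\psi(T)$ proves (i).

For (ii), note that $\kappa$ is smooth and strictly convex, with $\kappa'(0)=0$. By Peano's theorem there is a solution of $\dot\psi=\kappa'(\vartheta(\psi))$, $\psi(0)=0$. It stays in $[0,y]$, since $\vartheta$ vanishes on $[y,\infty)$, and it gives equality in \eqref{fen}. Hence $\mathcal A_T(\psi)=T\ell(y)-\int_0^{\psi(T)}\vartheta(z)\,dz\ge T\ell(y)-S(y)$.
\end{proof}

\subsection{Natural profiles}

Fix a homogeneous scheme, and $s$ with $\kappa(\theta)\le s^2\theta^2/2$. By the symmetry of $\xi$,
\begin{equation}\label{g}
g(z)=1+\E(z|\xi|-1)^+,\qquad z\ge0.
\end{equation}
So $g$ is convex, nondecreasing and unbounded, and $g$ and $\ell$ are $1$-Lipschitz. Also $g(z)\le\sqrt{1+z^2}$, so $(\ell,\kappa)$ is a profile.

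Let $\mu$ be the law of $\zeta$, and let $\mu^a$ be the law of $H_h/\sqrt h$ under the action $a$. Then $\mu^0=\mu$. For type (E), $\mu^a$ is the translate of $\mu$ by $a\sqrt h$. For type (L), uniformly in $|a|\le1$ and on the three atoms of $\mu$,
\begin{equation}\label{dens}
\log\frac{d\mu^a}{d\mu}(x)=a\sqrt h\,x+O(h).
\end{equation}

\begin{lemma}\label{nat}
{\rm(i)} The scheme satisfies Assumption \ref{ass} and is dominated by its natural profile.

{\rm(ii)} If $\ell(y)>0$, then
\begin{equation}\label{ratio}
\frac{S(y)}{\ell(y)}\ge\frac{y}{2s\sqrt{g(y)-1}}.
\end{equation}
The infimum defining $T_c$ is attained, $0<T_c<\infty$, and $\Lambda$ is finite and continuous on $(0,\infty)$.
\end{lemma}

\begin{proof}
(i) The means and variances are immediate, so only the exponential bounds for type (L) need proof. Let $\kappa_{h,a}$ be the cumulant generating function of $\zeta^h$, extend $\kappa$ evenly, and fix $r>1$. By \eqref{dens}, $\kappa_{h,a}''\to\kappa''>0$ uniformly for $|\theta|\le1$ and $|a|\le1$. Both functions vanish at $0$ together with their first derivatives. So $\kappa_{h,a}\le r\kappa$ on $[-1,1]$ for small $h$.

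For $|\theta|\ge1$, \eqref{dens} gives $\kappa_{h,a}(\theta)\le\kappa(\theta)+C\sqrt h|\theta|$, while $\kappa(\theta)\ge\kappa(1)|\theta|$. Hence, for small $h$, $\kappa_{h,a}(\theta)\le r\kappa(\theta)\le\kappa(r|\theta|)$ for all $\theta$. This proves domination, and with it a uniform sub-Gaussian bound.

(ii) For $z\le y/2$, convexity gives $g(z)\le(1+g(y))/2$. Hence
\[
\ell(y)-\ell(z)\ge\log\frac{2g(y)}{1+g(y)}\ge\frac{g(y)-1}{2g(y)}.
\]
Since $\kappa^{-1}(w)\ge\sqrt{2w}/s$, we get $S(y)\ge\frac y{2s}\sqrt{(g(y)-1)/g(y)}$. The inequality $\log x\le(x-1)/\sqrt x$, valid for $x\ge1$, now yields \eqref{ratio}.

By \eqref{g}, $g(y)-1\le\min(y,\,y^3\E|\xi|^3)$. So the right side of \eqref{ratio} tends to infinity at both ends of the open half-line $\{\ell>0\}$. The positive continuous function $S/\ell$ therefore attains its infimum. Moreover, $T\ell(y)\le S(y)$ for large $y$, so $\Lambda$ is finite. It is convex, hence continuous.
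\end{proof}

\subsection{The best observation increments}

\begin{proof}[Proof of Theorem \ref{t3}(ii)]
Since $\E\zeta^2=1$, we have $\kappa^{-1}(w)\sim\sqrt{2w}$ as $w\to0$ and $I(v)\sim v^2/2$ as $v\to0$. We also use the identity
\begin{equation}\label{mellin}
\int_0^\infty(xw-1)^+x^{-3}\,dx=w^2/2,\qquad w\ge0.
\end{equation}

\emph{Lower bound.} For $M\ge e$, let $\xi$ be symmetric, let $|\xi|$ have density $x^{-3}/\log M$ on $[1,M]$, and put the remaining mass at $0$. Then $\E\xi^2=1$ and $\E|\xi|^3\le M$. By \eqref{g} and \eqref{mellin},
\[
\ell(z)\le g(z)-1\le\min(z^2/2,\,z)/\log M.
\]
Let $\ell(y)>0$. If $y\ge\pi^2s^2$, then \eqref{ratio} gives $S(y)/\ell(y)\ge\frac\pi2\sqrt{\log M}$. On the range $y\le\pi^2s^2$, $\ell(y)$ tends to zero uniformly as $M\to\infty$. With $y_1=\sqrt{2\ell(y)\log M}\le y$, we obtain, uniformly on this range,
\[
S(y)\ge(1-o(1))\int_0^{y_1}\sqrt{\frac{y_1^2-z^2}{\log M}}\,dz=(1-o(1))\,\frac\pi2\,\ell(y)\sqrt{\log M}.
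\]

\emph{Upper bound.} Fix $\eps\in(0,1/8)$. Take any admissible $\xi$ with $\E|\xi|^3\le M$, and suppose that $T:=T_c$ is at least $T_\eps$. The threshold $T_\eps$ will depend only on $\eps$ and $\zeta$. Apply Lemma \ref{var}(i) to $\psi(t)=y\sin(\pi t/2T)$. Since $\Lambda(T)=0$, for $T_\eps$ large enough we get
\begin{equation}\label{sine}
\int_0^1\ell\Big(y\sin\frac{\pi t}2\Big)dt\le(1+\eps)\frac{\pi^2y^2}{16T^2},\qquad0<y\le2/\eps.
\end{equation}
The case $y=2/\eps$ gives $\frac23\ell(1/\eps)\le\pi^2/(2\eps^2T^2)$. After increasing $T_\eps$, it follows that $g-1\le(1+\eps)\ell$ on $[0,1/\eps]$. By \eqref{mellin} and $(x-1)^+\le\min(x,x^3)$,
\[
\int_{\eps/M}^{1/\eps}(yw-1)^+y^{-3}\,dy\ge\frac{w^2}2-\eps w-\frac{\eps w^3}M.
\]
Put $w=|\xi|\sin(\pi t/2)$, take expectations, and integrate over $t\in[0,1]$. Using \eqref{g} and \eqref{sine}, we find
\[
\frac14-2\eps\le(1+\eps)^2\frac{\pi^2}{16T^2}\log\frac M{\eps^2}.
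\]
Thus $\limsup_{M\to\infty}T^*(M)/\sqrt{\log M}\le\frac\pi2(1+\eps)/\sqrt{1-8\eps}$. Let $\eps\to0$.
\end{proof}

\section{Proof of the convergence and divergence results}\label{s5}

Assumption \ref{ass} and the boundedness of $b$ are in force throughout this section.

\subsection{An upper bound on the weights, uniform in the control}

Fix $u\in\mathcal U_h$. Put $X^*=\max_i|X_i|$, $W_i=\zeta_1+\dots+\zeta_i$, and
\[
\Gamma=\prod_{i=0}^{n-1}\E\Big[\big|1+\sqrt h\,p(t_i,X_i)\cdot\xi_{i+1}\big|\;\Big|\;\F_i\Big].
\]
Each factor is finite and at least one.

\begin{lemma}\label{tilde}
The formula $d\widetilde\Q=(|L_n|/\Gamma)\,d\Q$ defines a probability under which each $U_{i+1}$ is uniform and independent of $\F_i$. For each $c>0$, $\widetilde\E e^{cX^*}$ is bounded uniformly in $h$, $u$ and the sensor.
\end{lemma}

\begin{proof}
The density is a product of factors with conditional mean one. The factor at step $i+1$ is measurable with respect to $\F_i\vee\sigma(\xi_{i+1})$, and $U_{i+1}$ is independent of this $\sigma$-field under $\Q$. This proves the first claim. Consequently, $W$ is a $\widetilde\Q$-martingale with $\widetilde\E e^{\theta\cdot\sqrt hW_n}\le e^{s^2T|\theta|^2/2}$. Since $|X_i|\le C+\sqrt h|W_i|$, the second claim follows from Doob's inequality, applied to each coordinate, and H\"older's inequality.
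\end{proof}

\begin{lemma}\label{upper}
Let a profile dominate the scheme, and let $|p(t,x)|\le C_0+\gamma_0|x|$. Take $\gamma_1>\gamma_0$, $T'>\gamma_1T$ and $c>0$. There are $C$ and $h_0$, depending on $p$ only through $(C_0,\gamma_0)$, such that
\[
\sup_{u\in\mathcal U_h}\E\big[|L_n|e^{cX^*}\big]\le C\exp\Big(\frac{\Lambda(T')}{\gamma_1h}\Big),\qquad h\le h_0.
\]
\end{lemma}

\begin{proof}
Choose $r>1$ and an integer $N$ with $r^3\gamma_1T(1+1/N)<T'$. Let $n_0=\lceil n/N\rceil$ and $\tau=r^3\gamma_1n_0h$. Then $(N+1)\tau\le T'$ for small $h$. Set $W_i=W_n$ and $\F_i=\F_n$ for $i>n$. For $1\le j\le N$, define
\[
D_j=\max_{(j-1)n_0\le i\le jn_0}|W_i-W_{(j-1)n_0}|,\qquad E_j=n_0\,I\Big(\frac{D_j}{r^2n_0}\Big).
\]

\emph{Step 1: a pathwise bound.} We have
\[
\sqrt h|p(t_i,X_i)|\le C\sqrt h+\gamma_0h|W_i|\le\max\big(C'\sqrt h,\ \gamma_1h|W_i|\big).
\]
Let $\psi$ be the piecewise linear path with $\psi(j\tau)=\gamma_1h(D_1+\dots+D_j)$ for $0\le j\le N$, constant after $N\tau$. Its slope on the $j$th interval is $D_j/(r^3n_0)$. By domination, the monotonicity of $\ell$, and $\ell(z)\le z^2/2$,
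\[
\log\Gamma\le C+n_0\sum_{j=1}^N\ell(\psi(j\tau))\le C+\frac{n_0}\tau\int_0^{(N+1)\tau}\ell(\psi(t))\,dt.
\]
Lemma \ref{var}(i) and the inequality $I(v/r)\le I(v)/r$ give
\begin{equation}\label{pathwise}
\log\Gamma\le C+\frac{\Lambda(T')}{\gamma_1h}+\frac1r\sum_{j=1}^NE_j.
\end{equation}

\emph{Step 2: the tails of $E_j$.} Choose a finite set $\mathcal N$ of unit vectors such that $|w|\le r\max_{e\in\mathcal N}e\cdot w$ on $\R^d$. Put $i_0=(j-1)n_0$. For $e\in\mathcal N$ and $\theta\ge0$, the process
\[
\exp\big(\tfrac\theta r\,e\cdot(W_i-W_{i_0})-(i-i_0)\kappa(\theta)\big),\qquad i\ge i_0,
\]
is a $\widetilde\Q$-supermartingale, by domination and Lemma \ref{tilde}. The maximal inequality and optimization in $\theta$ give
\[
\widetilde\Q(D_j\ge r^2n_0v\mid\F_{i_0})\le|\mathcal N|e^{-n_0I(v)},\qquad v\ge0.
\]
For $x\ge0$, the set $\{v:n_0I(v)>x\}$ is an open half-line. Letting $v$ decrease to its endpoint, we get $\widetilde\Q(E_j>x\mid\F_{i_0})\le|\mathcal N|e^{-x}$. Successive conditioning then shows that $\widetilde\E\exp\big(r^{-1/2}\sum_jE_j\big)\le C$.

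Finally, $\E[|L_n|e^{cX^*}]=\widetilde\E[\Gamma e^{cX^*}]$. We conclude by \eqref{pathwise}, H\"older's inequality with exponent $\sqrt r$, and Lemma \ref{tilde}.
\end{proof}

\subsection{A lower bound on the density of the observations}

In this subsection we consider the test problem with a constant control $a\in\{0,1\}$. Put $Z_i=\sqrt hX_i$ and $n_1=\lfloor(n-1)/2\rfloor$. Then $Z$ is independent of $(\xi_i)$, and
\[
Z_{i+1}-Z_i=ah^{3/2}+h\zeta_{i+1},\qquad L_{n-1}=\prod_{i=0}^{n-2}(1+Z_i\xi_{i+1}).
\]
Testing $L_{n-1}$ against a product of functions of the $\xi_i$ produces a product of affine functions of the $Z_i$, which has no fixed sign. We use the same affine function at two consecutive times. Since $Z$ moves slowly, each pair of factors is then almost a square.

\begin{lemma}\label{pair}
Let $f_i:\R\to[-1,1]$, $0\le i<2n_1$, be measurable functions such that
\[
\E f_i(\xi_{i+1})=\alpha_j,\qquad\E[\xi_{i+1}f_i(\xi_{i+1})]=\beta_j\qquad\text{for }i\in\{2j,2j+1\}.
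\]
Put $P_j=(\alpha_j+\beta_jZ_{2j})(\alpha_j+\beta_jZ_{2j+1})$. For all $h$ below a threshold that does not depend on $(f_i)$,
\[
\E|\lambda_{n-1}|\ge e^{-Th^{-1/4}}\,\E\prod_{j=0}^{n_1-1}P_j^+\;-\;1.
\]
\end{lemma}

\begin{proof}
Let $\delta=h^{3/4}$ and
\[
\Phi=\prod_{j=0}^{n_1-1}\frac{f_{2j}(\xi_{2j+1})f_{2j+1}(\xi_{2j+2})+\delta}{1+\delta}.
\]
This variable is $\G_{n-1}$-measurable and $|\Phi|\le1$. Conditioning on $Z$ gives
\begin{equation}\label{test}
\E|\lambda_{n-1}|\ge\E[\Phi L_{n-1}]=(1+\delta)^{-n_1}\E\prod_j(P_j+\delta).
\end{equation}
Let $\mathcal B=\{\max_i|\zeta_i|>h^{-5/8}\}$. By Assumption \ref{ass}(ii), $\Q(\mathcal B)\le2n\exp\big(-h^{-5/4}/(2s^2)\big)$. Outside $\mathcal B$ we have $|Z_{i+1}-Z_i|\le2\sqrt\delta$ for $h\le1$. Since $|\beta_j|\le1$ and $xy\ge-(x-y)^2/4$, it follows that $P_j\ge-\delta$ there. Hence $P_j+\delta\ge P_j^+$ outside $\mathcal B$. With $\Pi=\prod_j(|P_j|+\delta)$, we obtain
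\[
\E\prod_j(P_j+\delta)\ge\E\prod_jP_j^+-2\,\E[\Pi\one_{\mathcal B}].
\]
Since $|\alpha_j|,|\beta_j|\le1$,
\[
\Pi\le2^n\exp\Big(\sum_{i<n}|Z_i|\Big)\le\exp\Big(Cn+T\sum_{i\le n}|\zeta_i|\Big).
\]
So $\E\Pi^2\le e^{C/h}$, again by Assumption \ref{ass}(ii). By the Cauchy--Schwarz inequality, $2\E[\Pi\one_{\mathcal B}]\le1$ for small $h$. Insert this in \eqref{test} and use $e^{-Th^{-1/4}}\le(1+\delta)^{-n_1}\le1$.
\end{proof}

For a homogeneous scheme, $Z_i=h(\chi_1+\dots+\chi_i)$, where the $\chi_i$ are independent with law $\mu^a$. We now change their laws. The error in the exponent below is $o(h^{-1/2})$, which will allow us to treat the case $T=T_c$.

\begin{lemma}\label{tilt}
Consider a homogeneous scheme. Let $\nu_1,\dots,\nu_n$ be laws on $\R$ with nonnegative means and variances at most $C_3$. Suppose that their total relative entropy $\mathcal H=\sum_i\operatorname{Ent}(\nu_i\,|\,\mu^a)$ is at most $C_3/h$. Let $z_i$ be the mean of $Z_i$ when $(\chi_1,\dots,\chi_n)$ has law $\nu=\bigotimes_i\nu_i$. Then, for small $h$,
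\[
\log\big(1+\E|\lambda_{n-1}|\big)\ge2\sum_{j=0}^{n_1-1}\ell(z_{2j})-\mathcal H-Ch^{-1/4}.
\]
\end{lemma}

\begin{proof}
In Lemma \ref{pair}, take $f_i(x)=\operatorname{sign}(1+z_{2j}x)$ for $i\in\{2j,2j+1\}$. Then $\alpha_j+\beta_jz_{2j}=g(z_{2j})$. Also $\beta_j\in[0,1]$, because $f_i$ is nondecreasing and $\xi$ is centered. Put $\Delta_i=Z_i-z_i$. Since $z_i$ is nondecreasing in $i$, for $i\in\{2j,2j+1\}$ we have
\[
\alpha_j+\beta_jZ_i\ge g(z_{2j})(1+w_i\Delta_i),\qquad w_i:=\beta_j/g(z_{2j})\in[0,1].
\]
Let $\mathcal E=\{\max_i|\Delta_i|\le1/2\}$ and $F=\sum_{i<2n_1}(w_i\Delta_i-\Delta_i^2)$. As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\begin{equation}\label{prod}
\prod_jP_j^+\ge\exp\Big(2\sum_j\ell(z_{2j})\Big)\,e^F\one_{\mathcal E}.
\end{equation}
Under $\nu$, the process $\Delta$ is a centered martingale with $\E^\nu\Delta_i^2\le C_3Th$. So $\nu(\mathcal E^c)\le4C_3Th$ by Kolmogorov's inequality. The $w_i$ are deterministic, and therefore
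\[
\E^\nu[F\one_{\mathcal E}]\ge-\sum_{i<n}\big(\E^\nu[|\Delta_i|\one_{\mathcal E^c}]+\E^\nu\Delta_i^2\big)\ge-Cnh=-CT.
\]
Let $\Theta=\log\E[e^F\one_{\mathcal E}]$. It is finite for small $h$, since $\nu(\mathcal E)>0$ and $\mathcal H<\infty$. Apply the entropy inequality $\E^\nu F'\le\mathcal H+\log\E e^{F'}$ to the bounded variable $F'=(F-\Theta)\one_{\mathcal E}$, for which $\E e^{F'}\le2$. This gives $\Theta\,\nu(\mathcal E)\ge-\mathcal H-C$. Since $\mathcal H\le C_3/h$ and $\nu(\mathcal E^c)\le Ch$, we get $\Theta\ge-\mathcal H-C$. Combine this with \eqref{prod} and Lemma \ref{pair}.
\end{proof}

\subsection{Proofs of the main theorems}\label{final}

\begin{proof}[Proof of Theorem \ref{t1}]
Choose $\gamma<\gamma_0<\gamma_1$ with $\gamma_1T<T_c$, and $C_0$ with $|p(t,x)|\le C_0+\gamma_0|x|$. Let $p^R(t,x)=p(t,\pi_Rx)$, where $\pi_R$ is the projection onto $\{|x|\le R\}$. This sensor is bounded, satisfies $(\mathbf{A1})$, and obeys the same growth bound. We mark the corresponding quantities with a superscript $R$. For a given control, the signal does not depend on the sensor, and $L=L^R$ on $\{X^*\le R\}$.

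Apply Lemma \ref{upper} with $T'=T_c$, so that $\Lambda(T')=0$. For small $h$, uniformly in $u$ and $R$,
\begin{equation}\label{loc}
|J_h(u)-J_h^R(u)|\le Ce^{-R}\,\E\big[(|L_n|+|L_n^R|)e^{(C_2+1)X^*}\big]\le Ce^{-R}.
\end{equation}
In continuous time, put $X^*=\sup_t|X_t|$. By Girsanov's theorem, $B$ is still a Brownian motion under $L_T^R\,d\Q$. As $b$ and $\sigma$ are bounded, $\E[L_T^Re^{cX^*}]$ is bounded uniformly in $u$ and $R$, for each $c$. By Fatou's lemma, so is $\E[L_Te^{cX^*}]$. Hence $|J(u)-J^R(u)|\le Ce^{-R}$ as well.

Theorem A gives $V_h^R\to V^R$. Thus $\limsup_{h\to0}|V_h-V|\le Ce^{-R}$ for every $R$, and $V_h\to V$.

For the last assertion, note that $\E|1+v\cdot\xi_i|\le\sqrt{1+|v|^2}$. So the profile $\ell(z)=z^2/2$, $\kappa(\theta)=s^2\theta^2/2$ dominates the scheme. It has $S(y)=\pi y^2/(4s)$ and $T_c=\pi/(2s)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{clip}]
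Fix $R$ and take $h$ so small that $\sup|p^R|\le R_h$. The projected sensor and $p^R$ then agree on $\{|x|\le R\}$. For both of them $\Gamma\le e^{CT}$, with $C$ independent of $R$. Lemma \ref{tilde} now gives \eqref{loc} for the truncated scheme, and the rest of the preceding proof applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Lemma \ref{nat} shows that $0<T_c<\infty$. Together with Theorem \ref{t1}, it gives (i).

For the other parts, fix $y$ with $\ell(y)>0$ and let $\psi$ be the path of Lemma \ref{var}(ii). Put $v_i=(\psi(t_i)-\psi(t_{i-1}))/h$ and choose $\theta_i\in[0,\bar\theta]$ with $\kappa'(\theta_i)=v_i$. The laws
\[
\nu_i(dx)=e^{\theta_ix-\kappa(\theta_i)}\mu(dx)
\]
have means $v_i$ and bounded variances $\kappa''(\theta_i)$. Their entropies $\operatorname{Ent}(\nu_i\,|\,\mu)=I(v_i)$ are also bounded, and $z_i=\psi(t_i)$. By Jensen's inequality, $h\sum_iI(v_i)\le\int_0^TI(\dot\psi)\,dt$. Since $\ell\circ\psi$ is Lipschitz,
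\begin{equation}\label{riem}
2\sum_{j<n_1}\ell(\psi(t_{2j}))-\sum_{i=1}^nI(v_i)\ge\frac{\mathcal A_T(\psi)}h-C\ge\frac{T\ell(y)-S(y)}h-C.
\end{equation}

\emph{Proof of {\rm(iii)}.} Use Lemma \ref{tilt} with $a=0$, then \eqref{riem}, and take the supremum over $y$. This gives $\liminf_{h\to0}h\log(1+\E|\lambda_{n-1}|)\ge\Lambda(T)>0$. By Lemma \ref{exploit}, $V_h\to\infty$ and $\liminf_{h\to0}h\log V_h\ge\Lambda(T)$.

Conversely, $|J_h(u)|\le C\,\E[|L_n|e^{X^*}]$. Lemma \ref{upper} gives $\limsup_{h\to0}h\log V_h\le\Lambda(T')/\gamma_1$ for all $\gamma_1>1$ and $T'>\gamma_1T$. We conclude by the continuity of $\Lambda$.

\emph{Proof of {\rm(ii)}.} Let $T=T_c$ and let $y$ attain the infimum in \eqref{Tc}. The right side of \eqref{riem} is then $-C$. We use the constant control $a=1$ to gain a term of order $h^{-1/2}$.

For type (L), keep the laws $\nu_i$. By \eqref{dens},
\[
\sum_i\operatorname{Ent}(\nu_i\,|\,\mu^1)=\sum_iI(v_i)-\frac{\psi(T)}{\sqrt h}+O(1),\qquad\text{where }\psi(T)>0.
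\]

For type (E), translate each $\nu_i$ by $\sqrt h$. Its entropy relative to $\mu^1$ is then $I(v_i)$, and now $z_i=\psi(t_i)+\sqrt h\,t_i$. Since $\mathcal A_T(\psi)\ge0$ and $\dot\psi(0)>0$, we have $\int_0^T\ell(\psi)\,dt\ge\int_0^TI(\dot\psi)\,dt>0$. So $g(\psi(T_1))>1$ for some $T_1\in(0,T)$. As $g$ is convex and $g(0)=1$, the slope of $\ell$ on $[\psi(T_1),\psi(T)+1]$ is bounded below by a positive constant. Hence $\ell(z_i)\ge\ell(\psi(t_i))+c\sqrt h$ for $t_i\ge T_1$ and small $h$. For the other indices, $\ell(z_i)\ge\ell(\psi(t_i))$.

In both cases Lemma \ref{tilt} and \eqref{riem} give
\[
\log\big(1+\E|\lambda_{n-1}|\big)\ge ch^{-1/2}-Ch^{-1/4}.
\]
Lemma \ref{exploit} with $a=1$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(i)]
Take $a=0$. By the Cauchy--Schwarz inequality, $1=(\E\xi_i^2)^2\le M\,\E|\xi_i|$. So the functions
\[
f_i(x)=\frac{\operatorname{sign}x-\E\operatorname{sign}\xi_{i+1}}{2M\,\E|\xi_{i+1}|}
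\]
take values in $[-1,1]$, and they give $(\alpha_j,\beta_j)=(0,1/(2M))$. Use them in Lemma \ref{pair} for the pairs with $j\ge n/4$. For the other pairs take $f_i=1$, so that $P_j=1$.

Given $\F_i$, the variable $\zeta_{i+1}$ is centered and has variance one. Its third absolute moment is at most a constant $M_s$ that depends only on $s$. As above, $\E[\zeta_{i+1}^+\mid\F_i]\ge2c_1$, where $c_1=1/(4M_s)$. On the other hand,
\[
\E[\zeta_{i+1}^+\mid\F_i]\le c_1+\Q(\zeta_{i+1}\ge c_1\mid\F_i)^{1/2}.
\]
Therefore the event $\{\zeta_i\ge c_1\text{ for all }i\le n\}$ has probability at least $c_1^{2n}$.

On this event $Z_i\ge c_1t_i$, and so $P_j\ge(c_1T/(4M))^2$ for $n/4\le j<n_1$. For large $n$ there are at least $n/5$ such indices. Choose $T_0(M,s)\ge4M/c_1$ with $c_1^2\,(c_1T_0/(4M))^{2/5}\ge2$. For $T\ge T_0$ we obtain $\E\prod_jP_j^+\ge2^{T/h}$. Lemmas \ref{pair} and \ref{exploit} then give $V_h\to+\infty$.
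\end{proof}

\end{document}
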